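# An Upper Bound Theorem for Multiscale Clusterings and for Complexes with Few Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Clustering Bifiltration (MCbiF) records higher-order inconsistencies in a sequence of partitions as homology classes. How many such classes can there be, and how large must a model that stores them be? We answer both questions in every dimension by solving an underlying extremal problem. For fixed $k$, the largest $k$-th reduced Betti number of a simplicial complex with $N$ vertices and $F$ facets is, up to a constant factor,
$$\max_{q\ge1}\ \prod_{j=1}^{k+1}\min\{q^j,\,N,\,F,\,NF/q^j\}.$$
For $N=F=n$ this is $n^{(2-\sqrt2)k+O(1)}$. Finite projective spaces have the extremal order only for $k\le2$, whereas random samples of points and hyperplanes of a finite geometry attain it for all $k$. We then determine the order of the largest value of the MCbiF Hilbert function $\mathrm{HF}_k$ for any number of elements and of partitions. Finally, we determine, up to a squared logarithm, the worst-case size of the smallest chain model of the whole bifiltration.

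## 1 Introduction

Clusterings that vary with time or resolution need not form a tree, since elements that have been merged can separate again. Schindler & Barahona (2026) describe such data by the MCbiF, which glues together one simplex for each cluster seen in a window of scales. Its homology measures the *topological autocorrelation* of the sequence. They study dimensions 0 and 1, leave their 1-dimensional measure unnormalised, and propose higher dimensions for future research.

The first obstacle in higher dimensions is size. For $n$ partitions of $n$ elements, their two constructions can have on the order of $n^{k+1}$ and $n^{k+2}$ simplices of dimension $k$, although the input consists of only $n^2$ labels. This leads us to ask *how much homology a sequence of partitions can actually carry.* The same question arises for any simplicial complex specified by a list of facets.

**Problem definition.** Let $\theta(1),\dots,\theta(M)$ be partitions of a set $X$ of $N$ elements, with repetitions allowed. The MCbiF consists of the complexes
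$$K^{s,t}=\bigcup_{s\le u\le t}\ \bigcup_{C\in\theta(u)}2^C,\qquad 1\le s\le t\le M .$$
The nerves $\tilde K^{s,t}$ of the clusters of $\theta(s),\dots,\theta(t)$, with clusters at different scales counted separately, give the same persistence modules (Schindler & Barahona, 2026). Homology is taken over an arbitrary fixed field, and $\tilde\beta_k$ denotes the reduced Betti number. For $k\ge1$, the Hilbert function $\mathrm{HF}_k(s,t)=\dim H_k(K^{s,t})$ counts the independent *$k$-conflicts* in $[s,t]$.

We seek the maximum of three quantities:

1. $\tilde\beta_k$, over complexes with at most $N$ vertices and at most $F$ facets (maximal faces);
2. $\mathrm{HF}_k(1,M)$, over all $\theta$;
3. the size of the smallest chain model for all windows $[s,t]$ together, over all $\theta$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the dimension.

**Remark 1.** The second quantity ignores the order of the partitions, so its maximum is attained by a coarse-graining sequence. The third depends on the order and requires a further argument.

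**Contributions.** Theorems 3 and 8 determine the first two maxima up to constant factors, for all values of the parameters. Theorem 12 determines the third up to a factor $\log^2M$. For the upper bounds, we charge homology to small configurations of elements and clusters, in which the two play symmetric roles. The symmetry gives two families of counting inequalities, and we find their optimal combination explicitly. For the lower bounds, we partition a random subset of a finite affine space by randomly chosen families of parallel hyperplanes.

## 2 Related Work

**Extremal Betti Numbers.** Björner & Kalai (1988) characterised the Betti numbers compatible with a given vector of face numbers. Extremal problems have also been studied for Vietoris–Rips complexes (Goff, 2011), Čech complexes (Edelsbrunner & Pach, 2024) and flag complexes (Beers & Botnan, 2025). The closest result to ours is due to Adamaszek (2014), who bounded the total reduced Betti number of a complex with $N$ vertices and $F$ facets by $\Gamma^{N+F}$, where $\Gamma\approx1.25$.

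In a fixed dimension and for large $N=F=n$, that bound is weaker than the bound $n^{k+1}$ obtained by counting simplices. In the other direction, the points and hyperplanes of a finite projective space give $\tilde\beta_k\asymp n^{(k+2)/2}$ by the Solomon–Tits theorem (Solomon, 1969). To our knowledge, the correct exponent for general $k$ was not known.

**Reduction of Complexes.** Our starting recursion is a form of the standard link–deletion recursion for independence complexes; see Adamaszek (2014, Section 3). Goaoc et al. (2015) used minima in a random order to shorten inclusion–exclusion formulas, and we apply this device to elements and clusters simultaneously. Fugacci & Kerber (2019) constructed the smallest chain model of any given one-critical bifiltration. We bound the size of that model for the MCbiF.

## 3 The Upper Bound Theorem

A single function governs all three problems.

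**Definition 2.** For an integer $d\ge1$ and real $N,F\ge1$, let
$$g_j(q;N,F)=\min\{q^j,N,F,NF/q^j\},\qquad \Phi_d(N,F)=\max_{q\in[1,\infty)}\prod_{j=1}^d g_j(q;N,F).$$

**Theorem 3.** *Let $k\ge0$ and $N,F\ge k+2$. Every simplicial complex $K$ with at most $N$ vertices and at most $F$ facets satisfies*
$$\tilde\beta_k(K)\le (k+2)!\,\Phi_{k+1}(N,F),$$
*and some such complex has $\tilde\beta_k(K)\gtrsim\Phi_{k+1}(N,F)$.*

The upper bound is proved in Appendix B.2 and the lower bound in Appendix B.3. When $N=F$, the maximisation can be carried out explicitly.

**Corollary 4.** *(i) We have $\Phi_d(n,n)=n^{\gamma_d}$, where*
$$\gamma_d=2d+1-\min_{j\in\{1,\dots,d\}}\Big(j+\frac{d(d+1)}{2j}\Big)=(2-\sqrt2)\big(d+\tfrac12\big)+O(1/d).$$
*(ii) If $k\to\infty$ and $k=n^{o(1)}$, the largest $\tilde\beta_k$ of a complex with at most $n$ vertices and $n$ facets is $n^{(2-\sqrt2+o(1))k}$.*

The proof is in Appendix B.3. Table 1 lists the first exponents. Taking $j=d-1$ gives $\gamma_d\ge (d+2)/2-1/(d-1)$, so projective spaces fail to be extremal for every $k\ge3$.

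*Table 1: Exponents of $n$ when $N=F=n$, or $N=M=n$ in the last row.*

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Possible $k$-simplices | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| $\tilde\beta_k$ for projective spaces | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 9/2 |
| **Largest $\tilde\beta_k$** (Theorem 3) | 3/2 | 2 | 8/3 | 13/4 | 19/5 | 22/5 | 5 |
| **Largest $\mathrm{HF}_k$** (Theorem 8) | 2 | 5/2 | 3 | 11/3 | 17/4 | 24/5 | 27/5 |

### 3.1 Counting Conflicts with Certificates

Let $\sim$ be a relation between finite sets $X$ and $Y$, such as membership of elements in clusters. For $B\subseteq Y$, write $X(B)$ for the set of $x\in X$ related to every member of $B$, so that $X(\emptyset)=X$. Define $Y(A)$ for $A\subseteq X$ in the same way.

By Dowker's theorem (Dowker, 1952), the complex generated by the sets $X(y)$ is homotopy equivalent to the nerve $\{B\subseteq Y:X(B)\neq\emptyset\}$. For $r\ge2$, we write $h_r(X,Y)$ for their common Betti number $\tilde\beta_{r-2}$. Appendix B.2 extends this notation to $r=0,1$.

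**Definition 5 (Certificate).** A *certificate of length $r$* is a tuple $\omega=(x_1,\dots,x_r;y_1,\dots,y_r;\sigma)$, with $x_i\in X$, $y_i\in Y$ and $\sigma$ a permutation of $\{1,\dots,r\}$, such that

- (a) $x_i\not\sim y_i$ for all $i$;
- (b) $x_l\sim y_i$ whenever $l>i$;
- (c) $x_{\sigma(l)}\sim y_{\sigma(j)}$ whenever $l<j$;
- (d) $X(y_1,\dots,y_r)=\emptyset$ and $Y(x_1,\dots,x_r)=\emptyset$.

For $0\le i<r$, put $R_i=|X(y_1,\dots,y_i)|$ and $S_i=|Y(x_{\sigma(1)},\dots,x_{\sigma(i)})|$. Both sequences are positive and non-increasing. The *weight* of $\omega$ is
$$\mathrm{wt}(\omega)=\prod_{i=0}^{r-1}\frac1{R_iS_i}.$$

**Proposition 6.** *The number $h_r(X,Y)$ is at most the total weight of the certificates of length $r$.*

**Proposition 7.** *If $r\ge2$, $|X|\le N$ and $|Y|\le F$, this total weight is at most $r!\,\Phi_{r-1}(N,F)$.*

Both are proved in Appendix B.2. A conflict may involve arbitrarily many elements, but Proposition 6 bounds the number of independent conflicts by a count of configurations of fixed size.

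### 3.2 The Range of the Hilbert Functions

**Theorem 8.** *Let $k\ge1$ and $N,M\ge k+2$. Every sequence of $M$ partitions of $N$ elements satisfies*
$$\mathrm{HF}_k(s,t)\le (k+1)!\,N\,\Phi_k(N,t-s+1)\qquad\text{for all }s\le t,$$
*and some such sequence has $\mathrm{HF}_k(1,M)\gtrsim N\,\Phi_k(N,M)$.*

For example, the largest number of independent 2-conflicts passes through four regimes:
$$\max_\theta \mathrm{HF}_2(1,M)\asymp\min\{NM^2,\ N^{3/2}M,\ N^2M^{1/2},\ N^3\}.$$

The extremal examples for both theorems come from one construction. Given $X\subseteq\mathbb F_q^d$ and a set $\Lambda$ of linear hyperplanes, each $H\in\Lambda$ partitions $X$ by its cosets. Let $K(X,\Lambda)$ be the complex generated by all the resulting clusters.

**Proposition 9.** *For each $d\ge2$ there is $L\ge2$ with the following property. Let $q\ge L$ be prime, and let $\rho,\rho'\in(0,1]$ satisfy $\rho\rho'q^d\ge L^3$. Then there are $X$ and $\Lambda$ with $|X|\le d+2\rho q^d$ and $|\Lambda|\le d+4\rho'q^{d-1}$ such that*
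$$\tilde\beta_{d-1}(K(X,\Lambda))\gtrsim q^{\binom{d+1}2}\prod_{j=0}^{d-1}\min\{1,\rho q^j\}\min\{1,\rho'q^j\}.\tag{1}$$

Appendix B.3 proves this proposition and completes the proof of Theorem 8. The variable $q$ in Definition 2 thus corresponds to the size of a finite field.

**Remark 10.** Dividing $\mathrm{HF}_k(s,t)$ by the bound in Theorem 8 gives a conflict score in $[0,1]$ for every $k\ge1$. For windows of at least $k+2$ scales, this normalisation is optimal up to a constant factor.

### 3.3 The Smallest Model of the MCbiF

A *chain model* of $\theta$ is a bifiltered chain complex, with each generator entering at a single bigrade, that is homotopy equivalent as a bifiltered complex to the chains of $(\tilde K^{s,t})$.

**Definition 11.** With $\tilde K^{s,t}=\emptyset$ for $s>t$, let
$$\mu_k(\theta)=\sum_{s\le t}\dim H_k\big(\tilde K^{s,t},\,\tilde K^{s+1,t}\cup\tilde K^{s,t-1}\big),\qquad \Phi_k^*(N,M)=\max_{w\in\{1,\dots,M\}}\frac Mw\,\Phi_k(N,w).$$

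By Fugacci & Kerber (2019, Theorems 1, 6 and 7), there is a chain model with exactly $\mu_k(\theta)$ generators in each dimension $k$, and none has fewer. If $M\le N$, then $\Phi_k^*=\Phi_k$ by Lemma 16 in Appendix B.1.

**Theorem 12.** *Let $k\ge1$ and $N,M\ge k+2$.*

*(i) Every $\theta$ satisfies $\mu_k(\theta)\lesssim N\,\Phi_k^*(N,M)\log^2M$.*

*(ii) The module $H_k(K^{s,t})$ has a presentation with at most $\mu_k(\theta)$ generators and $\mu_{k+1}(\theta)$ relations.*

*(iii) For some $\theta$, this module needs $\gtrsim N\,\Phi_k^*(N,M)$ generators.*

The proof is in Appendix B.4. For $N=M=n$, the model has $\lesssim n^{1+\gamma_k}\log^2n$ generators in dimension $k$. Up to the logarithms, all windows together need no more generators than one worst-case window.

**Remark 13.** We use presentations rather than the block decomposition stated by Schindler & Barahona (2026), because the exactness on which it rests can fail in dimension 1. In their three-element example, $\theta(1),\theta(2),\theta(3)$ each join a different pair, and $\theta(4)=\{X\}$. Then $H_1$ vanishes on $[2,3]$, $[2,4]$ and $[1,4]$, but not on $[1,3]$.

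## 4 Mathematical Links to Other Extremal Problems

**Graphs without 4-Cycles.** If any two facets share at most one vertex, the complex is homotopy equivalent to its vertex–facet incidence graph. The exponent $\gamma_2=3/2$ is therefore that of Kővári, Sós & Turán (1954) for bipartite graphs without 4-cycles. Theorem 3 is a homological extension of their bound that remains sharp in all dimensions.

**Monomial Ideals.** Bayer, Peeva & Sturmfels (1998) bounded the total Betti numbers of a monomial ideal in terms of its numbers of variables and generators. We obtain the sharp order for a single multidegree.

**Corollary 14.** *Let $i\ge1$ and $N,F\ge i+1$. The largest multigraded Betti number $\beta_{i,\mathbf b}(I)$ of a monomial ideal $I$ in $N$ variables with at most $F$ generators is $\asymp\Phi_i(N,F)$.*

**Neighbourhood Complexes.** The neighbourhood complex of a graph is generated by the neighbourhoods of its vertices. Adamaszek (2014) gave an exponential bound on its total Betti number. We obtain the sharp order in each dimension.

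**Corollary 15.** *For $n\ge2k+4$, the largest $\tilde\beta_k$ of the neighbourhood complex of an $n$-vertex graph is $\asymp n^{\gamma_{k+1}}$.*

Both corollaries are proved in Appendix B.5.

## 5 Conclusion

We have determined how much homology, in each dimension, a complex with given numbers of vertices and facets can carry. When both numbers equal $n$, each additional dimension multiplies the number of possible simplices by about $n$. It multiplies the possible homology by only about $n^{0.586}$. The same rate governs the MCbiF Hilbert functions and the smallest model of the entire bifiltration.

**Limitations and future work.** We have not determined the leading constants, and we do not know whether the logarithms in Theorem 12 are needed. That theorem bounds the size of the model, but not the time required to find it. Constructing the model without first listing the simplices of the nerve would be the next step towards using higher-dimensional conflicts as features.

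# Appendices

## A Summary of the Argument

Propositions 6 and 7 give the upper bound in Theorem 3. Summing over links (Lemma 17) gives the upper bound in Theorem 8. Proposition 9 gives both lower bounds. Theorem 12 follows from a variant of Proposition 7 in which two of the clusters mark the ends of a window (Lemma 21).

## B Proofs of Theoretical Results

### B.1 Properties of $\Phi_d$

We will use the identity $g_j(q;N,F)=\min\{q^j,N\}\min\{q^j,F\}/q^j$.

**Lemma 16.** *(i) The function $\Phi_d$ is symmetric and non-decreasing in its arguments, and $\Phi_d(cN,F)\le c^d\Phi_d(N,F)$ for $c\ge1$.*

*(ii) The maximum in Definition 2 is attained at some $q$ with $\max\{N,F\}\le q^d\le NF$.*

*(iii) The ratio $\Phi_d(N,w)/w$ is non-decreasing for $1\le w\le N$.*

*Proof.* Statement (i) holds factor by factor.

(ii) While $q^d\le\max\{N,F\}$, every factor is non-decreasing in $q$. Now let $q^d>NF$. The factor $g_j$ increases only if $q^j<\min\{N,F\}$, and its logarithmic slope is then $j$. In that case $d-j>j$ and $q^{d-j}>\max\{N,F\}$, so $g_{d-j}$ has logarithmic slope $-(d-j)$. Hence the product is non-increasing in this range.

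(iii) Choose $q$ for $(N,w)$ as in (ii), so that $q^d\ge N$. For $w\le w'\le N$, the last factor is $g_d(q;N,w')=Nw'/q^d$, and the others are non-decreasing in $w'$. ∎

### B.2 Proofs of the Upper Bounds

Take the augmented chain complex of the full simplex on $Y$, graded by cardinality. Let $Q(X,Y)$ be its quotient by the span of all $B$ with $X(B)\ne\emptyset$. Thus $Q(X,Y)$ has as basis the sets $B\subseteq Y$ with $X(B)=\emptyset$.

Define $h_r(X,Y)=\dim H_r(Q(X,Y))$ for all $r\ge0$. By the long exact sequence, this agrees with Section 3.1 for $r\ge2$. Moreover, $h_r(\emptyset,Y)=0$ except that $h_0(\emptyset,\emptyset)=1$.

**Lemma 17.** *For any linear order on $X$ and any $r\ge1$,*
$$h_r(X,Y)\le\sum_{x\in X}h_{r-1}(X_{<x},Y(x)).$$

*Proof.* Let $x=\max X$. Separating the basis sets according to whether $B\subseteq Y(x)$ gives an exact sequence
$$0\to Q(X_{<x},Y(x))\to Q(X_{<x},Y)\to Q(X,Y)\to0 .$$
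Hence $h_r(X,Y)\le h_r(X_{<x},Y)+h_{r-1}(X_{<x},Y(x))$, and we conclude by induction on $|X|$. ∎

*Proof of Proposition 6.* Fix linear orders on $X$ and $Y$, and set $X_0=X$, $Y_0=Y$. Consider sequences $(x_i,y_i)_{i=1}^r$ built by the rules
$$x_i=\min X_{i-1},\qquad y_i\in Y_{i-1},\qquad x_i\not\sim y_i,$$
$$X_i=X_{i-1}\cap X(y_i),\qquad Y_i=\{y\in Y_{i-1}:\ x_i\sim y\text{ or }y<y_i\}.$$
Call such a sequence *critical* if $X_r=Y_r=\emptyset$.

*Step 1: $h_r(X,Y)$ is at most the number of critical sequences of length $r$.* We use induction on $|X|$. The case $X=\emptyset$ follows from the values noted above.

If $X\ne\emptyset$, every basis set $B$ of $Q(X,Y)$ has a member unrelated to $x_1$. Filter $Q(X,Y)$ by the largest such member, which cannot increase under the boundary map. The sets for which it equals $y_1$ are exactly the sets $\{y_1\}\cup B'$ with $B'\subseteq Y_1$ and $X_1(B')=\emptyset$. The corresponding graded piece is $Q(X_1,Y_1)$, shifted up by one degree. Therefore
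$$h_r(X,Y)\le\sum_{y_1\not\sim x_1}h_{r-1}(X_1,Y_1),$$
with $h_{-1}=0$. Since $x_1\notin X_1$, induction applies.

*Step 2: the $y_i$ of a critical sequence are also minima.* They are distinct, since $y_i\notin Y_i$. Define $\sigma$ by $y_{\sigma(1)}<\dots<y_{\sigma(r)}$. We claim that
$$x_i=\min X(y_1,\dots,y_{i-1}),\qquad y_{\sigma(j)}=\min Y(x_{\sigma(1)},\dots,x_{\sigma(j-1)}).\tag{2}$$

The first identity holds by construction. For the second, suppose that $y_l<y_i$. If $l>i$, then $x_l\in X_i$, so $x_l\sim y_i$. If $l<i$, then $y_i\in Y_l$ and $y_i>y_l$, so again $x_l\sim y_i$. Thus $y_i$ belongs to $Y(\{x_l:y_l<y_i\})$.

Now let $y<y_i$. Since $y\notin Y_r$, there is an $l$ with $x_l\not\sim y$ and $y_l\le y<y_i$. So $y$ does not belong to this set, which proves (2).

It follows that $(x_1,\dots,x_r;y_1,\dots,y_r;\sigma)$ is a certificate. For (d), note that $X(y_1,\dots,y_r)=X_r$ and $Y(x_1,\dots,x_r)\subseteq Y_r$.

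*Step 3: averaging.* Choose the two orders independently and uniformly at random, and fix a certificate $\omega$. The sets $X(y_1,\dots,y_{i-1})$ are nested, and $x_i$ lies in the $i$-th set but in no later one. The identity of the minimum of a set is independent of the relative order of its other elements. Hence the first identities in (2) all hold with probability $\prod_iR_i^{-1}$. Likewise, the second identities all hold with probability $\prod_iS_i^{-1}$. The expected number of critical sequences is therefore at most $\sum_\omega\mathrm{wt}(\omega)$. ∎

For the rest of this subsection, let $r=d+1\ge2$, $|X|\le N$ and $|Y|\le F$. For $0\le a\le d$ and $b=d-a$, define
$$I_a=\prod_{i=a+1}^d\frac{R_a}{R_i}\prod_{j=b+1}^d\frac F{S_j},\qquad J_a=\prod_{i=a+1}^d\frac{N}{R_i}\prod_{j=b+1}^d\frac {S_b}{S_j}.$$
Then
$$\frac{\mathrm{wt}}{I_a}=\frac1{F^a\,(R_0\cdots R_{a-1})\,R_a^{b+1}\,(S_0\cdots S_b)},\qquad
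\frac{\mathrm{wt}}{J_a}=\frac1{N^b\,(S_0\cdots S_{b-1})\,S_b^{a+1}\,(R_0\cdots R_a)}.\tag{3}$$

**Lemma 18.** *For fixed $\sigma$ and $a$, each expression in (3) has sum at most 1 over the certificates with permutation $\sigma$.*

*Proof.* Generate a tuple by the following uniform choices, stopping without output if a set is empty.

1. Choose $y_1,\dots,y_a$ from $Y$.
2. For each $i$, choose $x_i$ from $X(y_1,\dots,y_{\min\{i-1,a\}})$.
3. For each $i>a$, choose $y_i$ from $Y(x_{\sigma(1)},\dots,x_{\sigma(j-1)})$, where $\sigma(j)=i$.

Fix a certificate. The first two steps produce its entries with probability at least $(F^aR_0\cdots R_{a-1}R_a^{b+1})^{-1}$. The third step uses $b+1$ of the numbers $S_j$, with distinct indices, so their product is at most $S_0\cdots S_b$. The certificate is thus produced with probability at least $\mathrm{wt}/I_a$. These probabilities sum to at most 1.

Definition 5 is invariant under exchanging $X$ with $Y$ and replacing $(x_j,y_j,\sigma)$ by $(y_{\sigma(j)},x_{\sigma(j)},\sigma^{-1})$. This exchanges $R$ with $S$ and gives the second claim. ∎

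**Lemma 19.** *Let $N,F>1$. There are non-negative numbers $\alpha_0,\dots,\alpha_d,\alpha'_1,\dots,\alpha'_{d-1}$ with sum 1 such that, for all $R_i\in[1,N]$ and $S_j\in[1,F]$,*
$$\prod_{a=0}^d I_a^{\alpha_a}\prod_{a=1}^{d-1}J_a^{\alpha'_a}\le\Phi_d(N,F).$$

*Proof.* Put $\nu=\log N$ and $\nu'=\log F$. By Lemma 16(ii), $\log\Phi_d$ is the maximum of the concave function
$$\lambda\mapsto\sum_{j=1}^d\big(\min\{j\lambda,\nu\}+\min\{j\lambda,\nu'\}-j\lambda\big),$$
attained at some $\lambda>0$. Zero is a supergradient there. Hence there are $\xi_j,\eta_j\in[0,1]$ with
$$\sum_{j=1}^d j(\xi_j+\eta_j-1)=0,\tag{4}$$
where $\xi_j=1$ if $j\lambda<\nu$ and $\xi_j=0$ if $j\lambda>\nu$, and likewise for $\eta_j$ and $\nu'$. Each of the two sequences consists of ones, then at most one fractional entry, then zeros. Since $\min\{j\lambda,\nu\}=\xi_jj\lambda+(1-\xi_j)\nu$, equation (4) gives
$$\log\Phi_d=\sum_j(1-\xi_j)\nu+\sum_j(1-\eta_j)\nu'.\tag{5}$$

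*Partial sums of the weights.* For $0\le a\le d-1$ and $b=d-a$, define
$$P_a=\frac1{(a+1)b}\Big(\sum_{j=b}^dj\eta_j-\sum_{i=1}^ai(1-\xi_i)\Big).\tag{6}$$
By (4) and the identity $\binom{d+1}2-\binom{a+1}2-\binom b2=(a+1)b$, we also have
$$1-P_a=\frac1{(a+1)b}\Big(\sum_{i=a+1}^di\xi_i-\sum_{j=1}^{b-1}j(1-\eta_j)\Big).\tag{7}$$
In particular, $P_0=\eta_d$ and $1-P_{d-1}=\xi_d$. We claim that
$$1-\xi_{a+1}\le P_a\le\eta_b.\tag{8}$$
If $\eta_b<1$, then $\eta_j=0$ for $j>b$, and (6) gives $P_a\le\eta_b/(a+1)$. If $\eta_b=1$, then $\eta_j=1$ for $j<b$, and (7) gives $P_a\le1$. The left inequality follows in the same way, with the roles of (6) and (7) exchanged.

*The weights.* Set $\alpha_0=P_0$ and $\alpha_d=1-P_{d-1}$. For $1\le a\le d-1$, set
$$\alpha_a=\frac{P_{a-1}-1+\xi_a}{b},\qquad \alpha'_a=\frac{\eta_b-P_a}{a}.$$
These are non-negative by (8). From (6),
$$(a+1)b\,P_a-a(b+1)\,P_{a-1}=b\eta_b-a(1-\xi_a),$$
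which rearranges to $\alpha_a+\alpha_a'=P_a-P_{a-1}$. So the weights with index at most $a$ sum to $P_a$, and all the weights sum to 1.

*The bound.* Let $u_i=\log(N/R_i)\in[0,\nu]$ and $v_j=\log(F/S_j)\in[0,\nu']$. Put $T_a=\sum_{i>a}u_i+\sum_{j>b}v_j$. Then
$$\log I_a=T_a-bu_a,\qquad \log J_a=T_a-av_b.$$
In the weighted sum of these logarithms, $u_0$ has a non-positive coefficient and $v_0$ does not occur. For $1\le i,j\le d$, the coefficients of $u_i$ and $v_j$ are
$$P_{i-1}-(d-i)\alpha_i=1-\xi_i,\qquad 1-P_{d-j}-(d-j)\alpha'_{d-j}=1-\eta_j,$$
where $\alpha'_0=0$. By (5), the weighted sum is at most $\log\Phi_d$. ∎

*Proof of Proposition 7.* By (a) and (b), the $x_i$ of a certificate are distinct, and so are the $y_i$. We may therefore assume $N,F\ge2$. Lemma 19 and the weighted inequality of arithmetic and geometric means give
$$\mathrm{wt}(\omega)\le\Phi_d(N,F)\Big(\sum_a\alpha_a\frac{\mathrm{wt}(\omega)}{I_a}+\sum_a\alpha'_a\frac{\mathrm{wt}(\omega)}{J_a}\Big).\tag{9}$$
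Sum over $\omega$, applying Lemma 18 to each of the $r!$ permutations. ∎

*Proof of the upper bounds in Theorems 3 and 8.* For Theorem 3, apply Propositions 6 and 7 to the vertex–facet relation, with $r=k+2$.

For Theorem 8, let $Y$ be the set of clusters at scales in $[s,t]$. Each element satisfies $|Y(x)|=t-s+1$. Lemma 17 and the same propositions give
$$\mathrm{HF}_k(s,t)=h_{k+2}(X,Y)\le\sum_{x\in X}h_{k+1}(X_{<x},Y(x))\le N\,(k+1)!\,\Phi_k(N,t-s+1).\qquad∎$$

### B.3 Proofs of the Lower Bounds

*Proof of Proposition 9.* We construct many independent top-dimensional chains whose boundaries span a much smaller space. Until $L$ is fixed at the end, implicit constants do not depend on $L$.

*Step 1: parameters.* Let $a\ge0$ be the least integer with $\rho q^{a+1}\ge L$, and put $p=\min\{1,\rho q^a\}$. Then $pq\ge L$ and $\rho q^a\le Lp$. Define $b$ and $p'$ from $\rho'$ in the same way. The hypothesis gives
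$$pp'q^{d-a-b}\ge L.\tag{10}$$
In particular $a+b\le d-1$, so $e:=d-1-b$ satisfies $e\ge a$. Put
$$G=q^{\binom{d+1}2-\binom{a+1}2-\binom{b+1}2}\,p^{a+1}(p')^{b+1}.$$
We have
$$\prod_{j=0}^{d-1}\min\{1,\rho q^j\}\le\prod_{j=0}^a\rho q^j\le (Lp)^{a+1}q^{-\binom{a+1}2},$$
and similarly for $\rho'$. The right side of (1) is thus at most $L^{2d}G$, and it suffices to obtain $\tilde\beta_{d-1}\gtrsim G$.

Include each point in $X$ with probability $pq^{-a}\le\rho$, and each linear hyperplane in $\Lambda$ with probability $p'q^{-b}\le\rho'$, all independently. Call an affine hyperplane *sampled* if it is a coset of a member of $\Lambda$.

*Step 2: a model of dimension $d-1$.* Let $\mathcal P$ be the poset of affine subspaces (flats) that meet $X$ and lie in a sampled hyperplane. Map each non-empty face of $K(X,\Lambda)$ to its affine hull in $\mathcal P$. The preimage of $\mathcal P_{\le f}$ is the face poset of the simplex on $X\cap f$.

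Quillen's fibre theorem states that an order-preserving map is a homotopy equivalence if all such preimages are contractible (Quillen, 1978). So $K(X,\Lambda)$ is homotopy equivalent to the order complex of $\mathcal P$. That complex has dimension at most $d-1$, so $\tilde\beta_{d-1}$ is the dimension of its space of $(d-1)$-cycles.

*Step 3: independent chains.* For affinely independent points $A=(z_0,\dots,z_j)$, define
$$[A]=\sum_\pi\operatorname{sgn}(\pi)\,\big(\operatorname{aff}(z_{\pi(0)})<\operatorname{aff}(z_{\pi(0)},z_{\pi(1)})<\dots<\operatorname{aff}(A)\big).$$
Let $\langle A\rangle$ be the same sum with the last flat omitted. It is a signed sum of the chains $[A\setminus z]$. It is also a reduced cycle, since the terms of its boundary cancel under adjacent transpositions. Here $[\emptyset]$ is the empty flag.

For affine hyperplanes $B$ with linearly independent normals, define $[B]$ and $\langle B\rangle$ dually, using intersections. In $\langle B\rangle$ the smallest flat $\bigcap B$ is omitted. We order all such sets by fixed global orders, and write concatenation of flags as a product.

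Call a flag $\phi=(f_a<\dots<f_e)$ with $\dim f_i=i$ *good* if both of the following hold:

- $A=X\cap f_a$ is an affine basis of $f_a$;
- the sampled hyperplanes containing $f_e$ form a set $B$ of size $b+1$ with $\bigcap B=f_e$.

A good flag gives a $(d-1)$-chain $c_\phi=\langle A\rangle\,\phi\,\langle B\rangle$ of $\mathcal P$. These chains are non-zero and have disjoint supports, so they are linearly independent. Let $V$ be their number.

The total number of flags $(f_a<\dots<f_e)$ is $T\asymp q^{\binom{d+1}2-\binom{a+1}2-\binom{b+1}2}$. The flat $f_a$ has $q^a$ points and $\asymp q^{a(a+1)}$ affine bases. Given that one basis is sampled, the probability that no other point of $f_a$ is sampled is at least $1/4$. So the first condition has probability $\asymp p^{a+1}$.

Likewise, at most $2q^b$ hyperplanes contain $f_e$, and they form $\asymp q^{b(b+1)}$ independent sets of size $b+1$. So the second condition has probability $\asymp(p')^{b+1}$. The two conditions are independent, and hence $\mathbb E V\asymp G$.

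*Step 4: few boundary conditions.* Since $\langle A\rangle$ and $\langle B\rangle$ are cycles, $\partial c_\phi=\sum_{i=a}^e\pm c_\phi^{(i)}$, where $c_\phi^{(i)}$ omits $f_i$. Let $E_i$ be the dimension of the span of the $c_\phi^{(i)}$ over all good $\phi$. Then
$$\tilde\beta_{d-1}(K(X,\Lambda))\ge V-\sum_{i=a}^eE_i.\tag{11}$$
We show that $\mathbb E E_i\lesssim G/L$ in each of four cases.

- **$a<i<e$.** Replacing $f_i$ by any of the $q+1$ flats strictly between its neighbours preserves goodness and leaves $c_\phi^{(i)}$ unchanged. So $E_i\le V/q$.

- **$i=a<e$.** The span is contained in that of the chains $[A']\,(f_{a+1}<\dots<f_e)\,\langle B\rangle$, where $A'\subseteq X\cap f_{a+1}$ is independent of size $a$ and $f_e$ satisfies the second goodness condition. There are at most $T/q^{a+1}$ shortened flags. Each has on average at most $(pq)^a$ sets $A'$. Thus
$$\mathbb EE_a\lesssim Tq^{-a-1}(pq)^a(p')^{b+1}\asymp G/(pq).$$

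- **$a<e=i$.** Dually, there are at most $T/q^{b+1}$ shortened flags. The flat $f_{e-1}$ lies in at most $2q^{b+1}$ hyperplanes, so on average at most $(2p'q)^b$ sets of $b$ sampled hyperplanes contain it. Thus
$$\mathbb EE_e\lesssim Tq^{-b-1}p^{a+1}(p'q)^b\asymp G/(p'q).$$

- **$i=a=e$.** Now $d=a+b+1$ and $T\asymp q^{(a+1)(b+1)}$. The span is contained in that of the chains $[A'][B']$, where $A'$ consists of $a$ independent sampled points and $B'$ of $b$ independent sampled hyperplanes containing them. At most $2q^{b+1}$ affine hyperplanes contain a given $A'$, also when $a=0$. The members of $B'$ have distinct directions, so they are sampled independently. Thus
$$\mathbb EE_a\le(pq^{b+1})^a(2p'q)^b\asymp G/(pp'q),$$
and $pp'q\ge L$ by (10).

*Step 5: sizes.* Let $\mathcal E$ be the event that $|X|$ and $|\Lambda|$ satisfy the stated bounds. Condition on a given flag being good. This forces at most $d$ points into $X$ and at most $d$ hyperplanes into $\Lambda$. The expected numbers of further members are at most $\rho q^d$ and $2\rho'q^{d-1}$. By Markov's inequality and independence, $\mathcal E$ has conditional probability at least $1/4$. Therefore
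$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(V-\sum_iE_i\Big)\Big]\ge\tfrac14\mathbb EV-\sum_i\mathbb EE_i\gtrsim G$$
once $L$ is large enough in terms of $d$. By (11), some outcome in $\mathcal E$ has the required Betti number. ∎

**Lemma 20.** *Let $d\ge2$, and let $N,F,q_0\ge1$ be real numbers with $q_0^d\le NF$. There are $\lesssim 1+F/q_0$ partitions of a set of $\lesssim N$ elements, each with $\lesssim\min\{q_0,N\}$ clusters, whose clusters generate a complex with*
$$\tilde\beta_{d-1}\gtrsim\prod_{j=1}^dg_j(q_0;N,F).$$

*Proof.* By Bertrand's postulate, choose a prime $q\in[L^3q_0,2L^3q_0]$. Put $N_0=(2L^3)^dN$ and $F_0=(2L^3)^dF$. Then $g_j(q;N_0,F_0)\ge L^3g_j(q_0;N,F)$ for $1\le j\le d$.

Take $\rho=\min\{1,N_0/q^d\}$ and $\rho'=\min\{1,F_0/q^d\}$. We have $\rho\rho'q^d=g_d(q;N_0,F_0)\ge L^3$, so Proposition 9 applies. The right side of (1) equals $\prod_jg_j(q;N_0,F_0)$, and each partition has at most $\min\{q,|X|\}$ clusters. ∎

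*Proof of the lower bounds in Theorems 3 and 8.* We first allow the size constraints to be exceeded by a constant factor.

In Theorem 3, isolated vertices settle the case $k=0$, so let $k\ge1$. Passing to the nerve of the facets exchanges $N$ and $F$, so we may assume $N\le F$. Apply Lemma 20 with $d=k+1$ and the maximiser $q_0$ from Lemma 16(ii). The number of clusters is $\lesssim(1+F/q_0)\min\{q_0,N\}\le2F$, and $\tilde\beta_k\gtrsim\Phi_{k+1}(N,F)$.

For Theorem 8, choose a maximiser $q_0$ for $\Phi_k(N,M)$ with $N\le q_0^k\le NM$. Apply Lemma 20 with $d=k+1$ and $F=Mq_0$. This gives $\lesssim M$ partitions, and
$$\prod_{j=1}^{k+1}g_j(q_0;N,Mq_0)=\prod_{j=1}^{k+1}\min\{q_0^j,N\}\min\{1,M/q_0^{j-1}\}=N\,\Phi_k(N,M).$$

Let $C=C(k)\ge1$ bound the factor by which the sizes are exceeded. If both parameters are at least $C$, divide them by $C$ before applying the construction. By Lemma 16(i), this loses only a constant factor.

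Otherwise the relevant value of $\Phi$ is $\lesssim1$. For Theorem 3, take the boundary of a $(k+1)$-simplex. For Theorem 8, take $\lfloor N/(k+2)\rfloor$ disjoint groups of $k+2$ elements. Let the $i$-th of $k+2$ partitions split each group into its $i$-th member and the rest. Each group contributes one $k$-sphere.

Finally, add isolated elements and repeat partitions to reach exactly $N$ and $M$. ∎

*Proof of Corollary 4.* (i) Write $q=n^\lambda$. The exponent of the product is $\sum_{l=1}^d(2\min\{l\lambda,1\}-l\lambda)$. This is piecewise linear in $\lambda$, increasing for $\lambda<1/d$ and decreasing for $\lambda>1$. It is therefore maximal at a breakpoint $\lambda=1/j$, where it equals $2d+1-j-d(d+1)/(2j)$. The real minimiser of $j+d(d+1)/(2j)$ is $\sqrt{d(d+1)/2}$, and rounding it changes the value by $O(1/d)$.

(ii) The upper bound follows from Theorem 3, because $(k+2)!=n^{o(k)}$.

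For the lower bound, combine relations on disjoint sets by declaring all pairs from different relations to be related. The complex $Q$ of the result is the tensor product of the individual complexes. Fix $r_0\ge2$ and write $r=k+2=\ell r_0+r'$ with $0\le r'<r_0$. Combine $\ell$ relations that are extremal for $h_{r_0}$, with both sides of size at most $\lfloor n/r\rfloor$, and $r'$ single unrelated pairs, each of which has $h_1=1$. Both sides of the result have size at most $n$. For some $c=c(r_0)>0$, the Künneth formula gives
$$h_r\ge\big(c\lfloor n/r\rfloor^{\gamma_{r_0-1}}\big)^\ell=n^{(\gamma_{r_0-1}/r_0-o(1))k}.$$
Now let $r_0\to\infty$. ∎

### B.4 Proofs for Section 3.3

The order of the scales is prescribed and cannot be randomised. The next lemma shows that this costs only logarithmic factors.

**Lemma 21.** *Let $d,N,M\ge2$. Consider a relation between $X$, with $|X|\le N$, and $Y=\{1,\dots,M\}$. For $s<t$, put $X_{st}=X(\{s,t\})$ and $Y_{st}=\{s+1,\dots,t-1\}$. Then*
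$$\sum_{s<t}h_{d-1}(X_{st},Y_{st})\lesssim\Phi_d^*(N,M)\log^2M .$$

*Proof.* Let $w\le M$ be a power of two, and let $c\in Y$ be a multiple of $w$. Consider the group of pairs with
$$c-2w<s\le c<t\le c+2w .$$
Every pair with $w\le t-s<2w$ lies in such a group, and there are at most $M/w$ groups for each $w$. Put $F=4w$. By Lemma 16(i), it suffices to show that one group contributes $\lesssim\Phi_d(N,F)\log F$. Fix a group, and let $W=Y\cap(c-2w,c+2w]$ and $r=d+1$.

*Extended certificates.* By Proposition 6, the contribution is at most the total weight of the certificates of length $r-2$ of the relations $(X_{st},Y_{st})$ in the group. Index the entries of such a certificate as $(x_i,y_i)_{i=3}^r$, so that $\sigma$ maps $\{1,\dots,r-2\}$ onto $\{3,\dots,r\}$. Extend it by
$$y_1=s,\qquad y_2=t,\qquad\sigma(r-1)=2,\qquad\sigma(r)=1.$$
Put $R_i=|X(y_1,\dots,y_i)|$ for $0\le i\le d$. Put $S_j=|Y_{st}(x_{\sigma(1)},\dots,x_{\sigma(j)})|$ for $0\le j\le r-3$, and $S_{r-2}=S_{r-1}=1$. These are non-increasing sequences in $[1,N]$ and $[1,F]$, respectively.

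Append $x_1\in X$ and $x_2\in X(y_1)$ in all $R_0R_1$ ways, sharing the weight equally. The total weight is unchanged, and each extended tuple has weight $\prod_{i=0}^d(R_iS_i)^{-1}$. Hence (3) and (9) hold for these tuples. It remains to show that, for fixed $\sigma$ and $a+b=d$, each expression in (3) has sum $\lesssim\log F$.

Condition (d) implies that *$x_3,\dots,x_r$ determine $s$ and $t$*. Indeed, $s$ is their largest common neighbour that is at most $c$, and $t$ is their smallest common neighbour exceeding $c$.

*The sum of $\mathrm{wt}/I_a$.* Run the first two steps of the experiment in Lemma 18, with $W$ in place of $Y$. Any of $y_1,y_2$ not yet chosen is now determined. Run the third step for the remaining $y_i$, with $Y_{st}$ in place of $Y$. It uses at most $b+1$ of the $S_j$, with distinct indices. Each extended tuple is therefore produced with probability at least $\mathrm{wt}/I_a$, and the sum is at most 1.

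*The sum of $\mathrm{wt}/J_a$.* First choose $x_{\sigma(1)},\dots,x_{\sigma(b)}$ uniformly from $X$.

Next choose $(s,t)$. If $b\ge r-2$, this pair is already determined, and $S_b=1$. Otherwise, list the common neighbours in $W$ of the chosen elements, outwards from $c+\frac12$ on each side. If $s$ is the $i$-th on the left and $t$ is the $j$-th on the right, then $S_b=i+j-2\ge1$. Since
$$\sum_{\substack{1\le i,j\le F\\ i+j\ge3}}(i+j-2)^{-2}\lesssim\log F,$$
we can choose $(s,t)$ so that each possible pair has probability $\gtrsim S_b^{-2}/\log F$.

Then, for $1\le j\le r-2$, choose $y_{\sigma(j)}$ uniformly from $Y_{st}(x_{\sigma(1)},\dots,x_{\sigma(\min\{j-1,b\})})$. Together with the previous choice, this produces the $y$-entries of a given tuple with probability
$$\gtrsim\frac1{\log F}\prod_{j=1}^rS_{\min\{j-1,b\}}^{-1}=\frac1{(S_0\cdots S_{b-1})\,S_b^{a+1}\log F}.$$

Finally, choose each of the remaining $a+1$ elements $x_i$ uniformly from $X(y_1,\dots,y_{i-1})$. The sizes of these sets have product at most $R_0\cdots R_a$. Each extended tuple is thus produced with probability $\gtrsim\mathrm{wt}/(J_a\log F)$, which proves the bound. ∎

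*Proof of Theorem 12.* (i) The terms with $s=t$ in Definition 11 vanish for $k\ge1$. For $s<t$, let $\mathcal Y_{st}$ be the set of clusters at scales strictly between $s$ and $t$. The relative chain complex is spanned by the simplices $\{C,C'\}\cup B$, where $C\in\theta(s)$, $C'\in\theta(t)$ and $B\subseteq\mathcal Y_{st}$.

This complex is a direct sum over the intersecting pairs $(C,C')$. The summand for $(C,C')$ is the augmented chain complex of the nerve of the relation $(C\cap C',\mathcal Y_{st})$, shifted up by two dimensions.

For $k=1$, a summand contributes only if this nerve has no vertices, that is, if $t=s+1$. Hence $\mu_1\le NM\le N\Phi_1^*(N,M)$.

For $k\ge2$, a summand contributes $h_k(C\cap C',\mathcal Y_{st})$. Let $C_u(x)$ be the cluster containing $x$ at scale $u$. Lemma 17 gives
$$\mu_k\le\sum_{x\in X}\ \sum_{s<t}h_{k-1}\big(X_{<x}\cap C_s(x)\cap C_t(x),\ (C_u(x))_{s<u<t}\big).$$
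For each $x$, apply Lemma 21 with $d=k$ to the relation between $X_{<x}$ and $\{1,\dots,M\}$ in which $x'\sim u$ means $x'\in C_u(x)$.

(ii) View the smallest chain model as a complex of free bigraded modules over a polynomial ring in two variables. By Hilbert's syzygy theorem, its module of $k$-cycles is free. Its rank is at most $\mu_k$, since it is a submodule of a free module of that rank. The boundaries of the $\mu_{k+1}$ generators in the next dimension give the relations.

(iii) Choose $w$ attaining $\Phi_k^*(N,M)$. Increasing $w$ to $k+2$ if necessary loses only a constant factor. Concatenate $\lfloor M/w\rfloor$ copies of an extremal sequence of length $w$ from Theorem 8, and pad the result to length $M$.

The homology of a window is spanned by the images of generators whose bigrades are non-empty subwindows of it. Disjoint windows therefore require disjoint sets of generators. The module thus needs $\gtrsim\lfloor M/w\rfloor\,N\Phi_k(N,w)\gtrsim N\Phi_k^*(N,M)$ generators. ∎

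### B.5 Proofs for Section 4

*Proof of Corollary 14.* By Miller & Sturmfels (2005, Theorem 1.34), $\beta_{i,\mathbf b}(I)=\tilde\beta_{i-1}(K^{\mathbf b})$, where $K^{\mathbf b}$ consists of the squarefree vectors $\tau$ with $\mathbf x^{\mathbf b-\tau}\in I$. This complex is a union of simplices, one for each generator dividing $\mathbf x^{\mathbf b}$. So it has at most $N$ vertices and $F$ facets.

Conversely, a complex $K$ on $N$ vertices equals $K^{(1,\dots,1)}$ for the ideal generated by the monomials $\prod_{v\notin C}x_v$, with $C$ a facet of $K$. Theorem 3 gives both bounds. ∎

*Proof of Corollary 15.* A neighbourhood complex has at most $n$ vertices and $n$ facets, which gives the upper bound. For the lower bound, let $K$ be extremal in Theorem 3 for $N=F=\lfloor n/2\rfloor$. The neighbourhood complex of its vertex–facet incidence graph is the disjoint union of $K$ and the nerve of its facets. Adding isolated vertices to the graph does not change this complex. ∎
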